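\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\newcommand{\tZ}{\tilde Z}

\begin{document}

\title{Zero, Exponentially Small or Linear: The Low-Rate Alignment Gap of Covariant $3$to$1$ Classical-Quantum Channels with Strictly Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an additive interference channel, cosets of one linear code make two interferers as cheap as one. We ask on which channels any code can do this, and how much is lost when none can. We treat finite $3$to$1$ classical-quantum interference channels in which transmitter $1$ acts covariantly, the interference is strictly strong, and the direct links map distinct letters to distinct states. The interference need not be additive, and its states need not commute. Let $\Delta(R)$ be the gap between the best rate of user $1$ and the one-interferer outer bound when both interferers have rate $R$. We prove a trichotomy, decided by the pattern of equalities among the interference states of least entropy. If the pattern contains the addition table of a prime field, $\Delta$ vanishes near $0$, and coset codes are optimal there. If it contains a nontrivial Latin square but no such table, $\Delta(R)=\exp(-\Theta(1/R))$ as $R\to0$. Otherwise $\Delta(R)=\Theta(R)$. For erasure direct links we find the constant in the exponent. The converses hold for all codes and rest on a new, asymptotically sharp entropy inequality for codes that are nearly closed under a non-associative operation.
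\end{abstract}

\section{Introduction}

Which codes are best for a network depends on how the network combines its inputs. If two signals are added in a finite field, it pays to draw them from cosets of one linear code, since their sum then ranges over a single coset. This idea of K\"orner and Marton \cite{KM} is now a basic tool against interference. This article asks what the \emph{channel} must look like if that saving, or anything close to it, is to be available to any code at all.

We consider the $3$to$1$ classical-quantum interference channel ($3$to$1$-CQIC) of Atif, Padakandla and Pradhan \cite{APP}. It has three transmitters (Txs) and three receivers (Rxs), and only Rx $1$ suffers interference. They derived an inner bound from nested coset codes and gave an additive example, with non-commuting states, on which it beats the known unstructured schemes. Gouiaa and Padakandla \cite{GP} extended the approach to general $3$-user channels. Classically, coset codes are known to help on some non-additive channels as well \cite{PSP,PP}.

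Less is known about what codes cannot do. Tight converses exist for interference weak enough to be treated as noise \cite{CJ}, for strong interference from which both interferers can be recovered \cite{BE}, and for linear deterministic channels \cite{BPT}. Cadambe and Jafar \cite{CJ} pose even the general deterministic many-to-one channel as an open problem. Two works are closer to our question. Shirani and Pradhan \cite{SP} show on an example that optimal codes must have linearity properties. G\"ul et al.\ \cite{Gul} characterize the real linear channels that have full degrees of freedom.

We classify the $3$to$1$-CQICs that satisfy the three conditions of Defn.~\ref{def:adm}: covariance, strictly strong interference and distinct direct-link states. Such a channel obeys the outer bound $R_1+\max(R_2,R_3)\le\chi$, which charges Rx $1$ for one interferer only. Thm.~\ref{thm:main} shows that the gap to this bound at $R_2=R_3=R\to0$ is zero, $\exp(-\Theta(1/R))$ or $\Theta(R)$, and that a finite table tells which. In particular, if any code meets the bound at a positive symmetric rate, then the channel contains a prime field and coset codes meet the bound at small rates. Thm.~\ref{thm:erasure} gives the exact exponent in the middle case for erasure direct links. Thm.~\ref{thm:general} shows that the prime field remains necessary without covariance.

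We present the converse in two steps. First, we show that a small gap forces Rx $1$ to learn a classical, letterwise function of the two interfering codewords (Sec.~\ref{sec:main}). Second, we bound the entropy of that function (Sec.~\ref{sec:ineq}).

The second step borrows several ideas. That slow growth forces a group is the theme of Elekes and Szab\'o \cite{ES}, and Gowers and Long \cite{GL} studied the approximate form of the quadrangle condition that we use. We test this condition with conditionally independent copies, as in Zhang and Yeung \cite{ZY}. We pass to single coordinates by revealing random subsets, as in \cite{AKB,Mon}. Making two words agree on a union of sets is a non-associative version of the commutator argument for group codes \cite{For}, and Lemma~\ref{lem:loop} adapts an argument of commutator theory \cite{FM}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

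We write $[n]=\{1,\dots,n\}$ and $U_S=(U_i:i\in S)$. Logarithms are natural, and $H$ denotes both Shannon and von Neumann entropy. Alphabets and dimensions are finite. The letters $c,C$ denote positive constants that depend only on the channel, unless stated otherwise. Standard facts of quantum Shannon theory are taken from \cite{Wil}.

Codes and achievable rates are those of \cite{APP}: deterministic encoders, one measurement at each Rx, and vanishing average error. We impose no cost constraints. We denote the letters of Txs $2,3$ by $u\in\cX_2$ and $v\in\cX_3$, assume each alphabet has at least two letters, and put $q=\max(|\cX_2|,|\cX_3|)$. In a $3$to$1$-CQIC the three Rxs have marginal states $\rho^{(1)}_{x_1uv}$, $\rho^{(2)}_u$ and $\rho^{(3)}_v$. The capacity region is closed and convex.

\begin{definition}\label{def:adm}
A $3$to$1$-CQIC is \emph{admissible} if the following hold.
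\begin{itemize}
\item[(C1)] \emph{Covariance.} $\cX_1$ is a group with a projective unitary representation $W$, and $\rho^{(1)}_{x_1uv}=W_{x_1}\sigma_{uv}W_{x_1}^\dagger$. The average of this state over $x_1$ is a state $\omega$ that does not depend on $(u,v)$.
\item[(C2)] \emph{Strictly strong interference.} There are $\eta\in(0,1)$, quantum channels $\mathcal D_v,\mathcal D'_u$ and states $\xi_v,\xi'_u$ such that for all $u,v$,
\[
\rho^{(2)}_u=(1-\eta)\mathcal D_v(\sigma_{uv})+\eta\,\xi_v,\qquad
\rho^{(3)}_v=(1-\eta)\mathcal D'_u(\sigma_{uv})+\eta\,\xi'_u .
\]
\item[(C3)] \emph{Distinct direct-link states.} The maps $u\mapsto\rho^{(2)}_u$ and $v\mapsto\rho^{(3)}_v$ are injective.
\end{itemize}
\end{definition}

Condition (C1) is a quantum form of a condition of Liu and Goldsmith \cite{LG}. It holds for \emph{any} states $\sigma_{uv}$ if $W$ consists of all Weyl operators. Condition (C2) says that Rx $1$, told the other two inputs, can simulate an interferer's Rx even after losing a random fraction $\eta$ of its outputs. Examples 1 and 2 of \cite{APP}, without the cost constraint, are admissible when their noise parameters satisfy $\delta_1<\delta<\frac12$.

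\begin{definition}\label{def:table}
The \emph{table} of the channel is the map $f:\cX_2\times\cX_3\to\cZ$ that gives two cells the same symbol exactly when their states $\sigma_{uv}$ are equal. Let $s_0=\min_{u,v}H(\sigma_{uv})$. A symbol is \emph{quiet} if its state has entropy $s_0$.

A \emph{subsquare} is a set $Q=\cA\times\cB$ with $|\cA|=|\cB|=|f(Q)|\ge1$. This number is its \emph{order} $|Q|$. A subsquare is \emph{quiet} if all its symbols are. It is \emph{prime} if, after relabeling rows, columns and symbols, it is the addition table of $\mathbb F_p$ for a prime $p$.
\end{definition}

By (C2) and (C3), $f$ is injective in each argument, as in the classical model of \cite{BE}. So subsquares are Latin squares. Two subsquares that share a cell intersect in a subsquare: a common row maps the common columns bijectively onto the common symbols, and likewise for a common column.

\begin{definition}
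Let $\chi=H(\omega)-s_0$, and let $R_{\max}>0$ be the smaller of the two direct-link capacities. For $0\le R\le R_{\max}$, the \emph{alignment gap} is
\[
\Delta(R)=\chi-R-\max\{R_1:(R_1,R,R)\text{ is achievable}\}.
\]
\end{definition}

If all symbols are quiet, a single interferer of rate $R$ leaves user $1$ the rate $\chi-R$. Then $\Delta(R)$ is the cost of the second interferer.

Throughout, $U\in\cX_2^n$ and $V\in\cX_3^n$ are independent, $Z_i=f(U_i,V_i)$, and $B_i$ is a system in the state $\sigma_{U_iV_i}$. We write $B^{[k]}$ for $k$ copies of $B^n$, prepared independently given $(U,V)$. Put
\[
\Gamma=2H(Z)-H(U)-H(V),\qquad \nu_i=\PP(Z_i\text{ is not quiet}),\qquad \nu=\textstyle\sum_i\nu_i .
\]
We also use one elementary fact. For a finite family of distinct states there is $c_0>0$ such that, for all large $k$ and every prior,
\begin{equation}\label{eq:ident}
H(\text{label}\mid k\text{ copies of the state})\le e^{-c_0k}.
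\end{equation}
To see this, apply an informationally complete measurement to each copy and use the inequalities of Hoeffding and Fano.

\subsection{Illustration of the Central Idea}

Suppose $f$ is a Latin square of order $m$ and the direct links erase letters with probability $\theta$. If each interferer repeats every letter $L$ times, the interference is also a repetition word, of rate at most $\frac1L\ln m$. The direct links carry $\frac1L(1-\theta^L)\ln m$. The gap is exponentially small in $1/R$, and no algebra has been used. To close it, the outer codes that repair the fully erased blocks must align too.

Here is why that forces associativity. Take two codewords of Tx $2$ that agree on a set $S_1$ and two of Tx $3$ that agree on $S_2$. They produce a $2\times2$ array of interference words. Take a second such array with the same first three entries, whose inputs agree with those of the first on $S_3$. The fourth entries then agree on $S_1\cup S_2\cup S_3$. Suppose this union determines coordinate $i$, while each $S_r$ alone leaves it free. Then three entries of a $2\times2$ subarray of $f$ determine the fourth, and this holds only for group tables. Without a group, a coordinate that survives each set must survive their union, just as in a repetition code.

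\section{The Alignment Gap of an Admissible $3$to$1$-CQIC}
\label{sec:main}

\begin{theorem}\label{thm:main}
Consider an admissible $3$to$1$-CQIC, and let $m$ be the largest order of a quiet subsquare. Every achievable triple satisfies
\begin{equation}\label{eq:outer}
R_1+\max(R_2,R_3)\le\chi .
\end{equation}
The gap $\Delta$ is convex and nondecreasing, and exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] There is a quiet prime subsquare. Let $R_0>0$ be the smaller Holevo information of the two direct links, for inputs uniform on its rows and columns. Then coset codes achieve every triple with $R_2,R_3<R_0$ that satisfies \eqref{eq:outer}. In particular $\Delta(R)=0$ for $R<R_0$.
\item[(b)] There is no quiet prime subsquare, and $m\ge2$. Then $\Delta(R)>0$ for all $R>0$, and
\[
0<\liminf_{R\to0}R\ln\frac1{\Delta(R)}\le\limsup_{R\to0}R\ln\frac1{\Delta(R)}\le\ln m\,\ln\frac1\eta .
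\]
\item[(c)] $m=1$. Then $cR\le\Delta(R)\le CR$ for $0\le R\le R_{\max}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:erasure}
In case (b), suppose both direct links are erasure channels, and let $\theta$ be the larger erasure probability. Then
\[
\lim_{R\to0}R\ln\frac1{\Delta(R)}=\ln m\,\ln\frac1\theta .
\]
\end{theorem}

\begin{example}
Let $\cX_2=\cX_3=\mathbb F_3^2$, let both direct links erase with probability $\theta\in(0,1)$, and let $W$ consist of the Weyl operators on $\mathbb C^9$. Let $\sigma_{uv}$ be pure states $\psi_{uv}$ such that every row and every column is an orthonormal basis. Such an array is a quantum Latin square \cite{MV}. The channel is admissible, with $\chi=\ln9$ and $\eta=\theta$.
\begin{enumerate}
\item[(i)] If $\psi_{uv}=|u+v\rangle$, then $\Delta(R)=0$ for small $R$.
\item[(ii)] Let $\psi_{uv}=|u\circ v\rangle$, where $\circ$ is a Latin square with no subsquare of order $2,\dots,8$. Squares without proper subsquares exist in every order other than $4$ and $6$ \cite{AW}. Then $\Delta(R)=\theta^{(1+o(1))\ln9/R}$.
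\item[(iii)] Let $\psi_{uv}$ be the vectorization of $P_uMP_v/\sqrt3$, where the $P_u$ are the qutrit Weyl operators and $M$ is unitary. Two cells share a state only if $M$ conjugates a non-scalar Weyl operator to a multiple of a Weyl operator. So $\Delta(R)=\Theta(R)$ for almost every $M$.
\end{enumerate}
For uniform inputs, all three have $I(U_1;B_1)=I(V_1;B_1)=0$ and $I(U_1V_1;B_1)=\ln 9$. With noiseless direct links, all three would have zero gap by uncoded time sharing.
\end{example}

\begin{proof}[Proof of Thms.~\ref{thm:main} and \ref{thm:erasure}]
We divide the proof into achievability, a reduction to the table, and the two converses.

\subsection{Encoding and Decoding}

\begin{prop}\label{prop:ach}
If $I(U;Y_2^n)\ge nR$ and $I(V;Y_3^n)\ge nR$, then $\Delta(R)\le\frac1nH(B^n)-s_0-R$.
\end{prop}
The proof is in Sec.~\ref{pf:ach}. A constant quiet input gives $\Delta(0)\le0$, and \eqref{eq:outer}, proved in Prop.~\ref{prop:red} below, gives $\Delta\ge0$. Since the capacity region is convex, $\Delta$ is convex. Hence it is nondecreasing, and $\Delta(R)\le CR$.

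In case (a), label the prime subsquare by $\mathbb F_p$ and fix $R<R_0$. Let Txs $2,3$ use one uniformly random generator matrix of rate $R$, with independent uniform dithers. The codewords of each user are uniform and pairwise independent. So both average error probabilities vanish, by the Hayashi--Nagaoka argument \cite{HN} used in \cite[Thm.~2]{APP}. Fix such codes. The word $Z$ is determined by a sum that lies in one coset, so $H(B^n)\le n(R+s_0)$. Prop.~\ref{prop:ach} and Fano's inequality give $\Delta(R-o(1))\le o(1)$. By monotonicity, $\Delta=0$ on $[0,R_0)$. Lowering rates gives the rest of (a).

In case (b), take a quiet subsquare of order $m$. Let $U$ repeat a uniform row $L$ times, and let $V$ repeat a uniform column $L$ times. Then $H(B^L)\le\ln m+Ls_0$. Each direct link carries information at least $\ln m-\epsilon_L$, where $\epsilon_L=e^{-c_0L}$ by \eqref{eq:ident}. For erasure links we may take $\epsilon_L=\theta^L\ln m$. Choose $L=\lfloor\ln m/R\rfloor-1$. For small $R$ we have $(\ln m-\epsilon_L)/L\ge R$, and so $\Delta(R)\le\epsilon_L/L$. This gives the required lower bounds on $\liminf R\ln(1/\Delta(R))$ in both theorems.

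\subsection{Reduction to the Table}

\begin{prop}\label{prop:red}
The bound \eqref{eq:outer} holds. Moreover, for each $R$ there is a sequence of independent pairs $(U,V)$, with $n\to\infty$, such that $H(U)$ and $H(V)$ equal $nR+o(n)$, $H(U|Y_2^n)$ and $H(V|Y_3^n)$ are $o(n)$, and for every fixed $k\ge1$,
\[
\nu\le Cn\Delta(R)+o(n),\qquad
I(UV;B^{[k]})\le nR+\frac k\eta\,n\Delta(R)+o(n).
\]
\end{prop}
The proof is in Sec.~\ref{pf:red}. Let $\epsilon>\Delta(R)$ be small. By \eqref{eq:ident}, $H(Z)\le I(UV;B^{[k]})+ne^{-c_0k}$. Taking $k=\lceil c_0^{-1}\ln(1/\epsilon)\rceil$ gives, for large $n$,
\begin{equation}\label{eq:classical}
\Gamma+\nu\le Cn\,\epsilon\ln(1/\epsilon).
\end{equation}

\subsection{Converse Analysis}

Consider case (b). Let $S$ omit each coordinate independently with probability $\theta$, where $\theta=\eta$ for Thm.~\ref{thm:main}. By (C2) with any fixed $v$, the system $Y_2^n$ can be prepared from $(U_S,S)$. Hence $H(U|U_S,S)=o(n)$. In Thm.~\ref{thm:erasure} the same holds with the erasure probability $\theta$, after exchanging users $2$ and $3$ if necessary.

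Now apply Thm.~\ref{thm:ineq} of Sec.~\ref{sec:ineq} with \eqref{eq:classical}. It shows that $\Delta(R)<\epsilon$ implies
\[
R\le(1+o(1))\,\frac{\ln m\,\ln(1/\theta)}{\ln(1/\epsilon)},
\]
where $o(1)$ tends to zero with $\epsilon$, uniformly in $R$. Letting $\epsilon\to0$ shows that $\Delta(R)=0$ only if $R=0$. Taking $\epsilon=2\Delta(R)$ gives the upper bounds on the limit superior in both theorems.

For case (c) we use the following inequality.

\begin{prop}\label{prop:lin}
If $m=1$, there are $k$ and $c>0$ such that, for all $n$ and all independent $U,V$,
\[
I(UV;B^{[k]})+\nu\ge\frac{1+c}2\big(H(U)+H(V)\big)-H(U|Y_2^n)-H(V|Y_3^n).
\]
\end{prop}
The proof is in Sec.~\ref{pf:lin}. Together with Prop.~\ref{prop:red}, it gives $(1+c)R\le R+C\Delta(R)$. This completes the proof.
\end{proof}

\section{An Entropy Inequality for Nearly Closed Codes}
\label{sec:ineq}

This section is classical. Here $f$ is any finite table that is injective in each argument, and any set of its symbols may be designated quiet.

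\begin{theorem}\label{thm:ineq}
Suppose $f$ has no quiet prime subsquare, and every quiet subsquare has order at most $m$, where $m\ge2$. Let $S\subseteq[n]$ omit each coordinate independently with probability $\theta\in(0,1)$. If $U,V$ are independent and
\[
\Gamma+\nu+H(U|U_S,S)\le\delta n ,
\]
then
\[
H(U)\le(1+o(1))\,n\,\frac{\ln m\,\ln(1/\theta)}{\ln(1/\delta)} .
\]
Here $o(1)$ tends to zero with $\delta$, uniformly in $n$, $U$ and $V$.
\end{theorem}

Repetition codes on a quiet subsquare of order $m$ show that the constant cannot be improved.

\subsection{Local Structure}

From here on, $S$ denotes a fixed set unless stated otherwise. Define
\[
\gamma_i(S)=2H(Z_i|Z_S)-H(U_i|U_S)-H(V_i|V_S).
\]
This is nonnegative, because $H(Z_i|Z_S)\ge H(Z_i|U_S,V)=H(U_i|U_S)$, and symmetrically for $V$.

Let $\pi_S$, $\pi'_S$ and $\zeta_S$ be the random conditional laws of $U_i$ given $U_S$, of $V_i$ given $V_S$, and of $Z_i$ given $Z_S$. Let $e_i=(u_0,v_0)$ be a most likely value of $(U_i,V_i)$. The freedom that $S$ leaves at coordinate $i$ is recorded by
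\[
T_i(S)=\Big\{u:\EE[\pi_S(u_0)\pi_S(u)]\ge\tfrac1{2q^2}\Big\}\times
\Big\{v:\EE[\pi'_S(v_0)\pi'_S(v)]\ge\tfrac1{2q^2}\Big\}.
\]
Every law $\pi$ satisfies $H(\pi)\ge1-\sum_u\pi(u)^2$. Therefore
\begin{equation}\label{eq:free}
H(U_i|U_S)\ge q^{-2}\quad\text{whenever $T_i(S)$ has at least two rows.}
\end{equation}

A subsquare through a cell $e=(u_0,v_0)$ is the multiplication table of a \emph{loop}, that is, a Latin square with an identity. Indeed, identify row $u$ with the symbol $f(u,v_0)$ and column $v$ with the symbol $f(u_0,v)$. Its subloops are its subsquares through $e$. A \emph{congruence} is an equivalence relation compatible with multiplication and with left and right division. A \emph{normal subloop} is the class of the identity in a congruence. An \emph{atom} at $e$ is a minimal member of the family of subsquares through $e$ of order at least $2$.

Given three sets $S_1,S_2,S_3$, form the following configuration. Let $U^1,U^2$ be conditionally independent copies of $U$ given $U_{S_1}$. Independently, let $V^1,V^2$ be conditionally independent copies of $V$ given $V_{S_2}$. Put
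\[
Z^{ab}=f(U^a,V^b),\qquad\Lambda=(Z^{11},Z^{12},Z^{21}),\qquad
\iota_i(S_1,S_2,S_3)=I(U^1_i;\Lambda\,|\,U^1_{S_3}).
\]
Given $U^1$, the triple $\Lambda$ determines $V^1$, $V^2$ and $U^2$. Also $Z^{12}=Z^{11}$ on $S_2$ and $Z^{21}=Z^{11}$ on $S_1$. Hence
\begin{align*}
H(\Lambda|U^1)&=H(V)+H(V|V_{S_2})+H(U|U_{S_1}),\\
H(\Lambda)&\le H(Z)+H(Z|Z_{S_2})+H(Z|Z_{S_1}).
\end{align*}
Since $H(Z_S)\ge\max(H(U_S),H(V_S))$ for every $S$, subtraction gives
\begin{equation}\label{eq:copy}
I(U^1;\Lambda)\le2\big(H(Z)-H(V)\big)+H(Z)-H(U)\le2\Gamma .
\end{equation}

\begin{lemma}\label{lem:local}
Suppose there is no quiet prime subsquare. For every $\beta>0$ there is $\epsilon>0$, independent of $n,U,V$, such that the following hold whenever $\nu_i\le\epsilon$.
\begin{enumerate}
\item[(a)] If $\gamma_i(S)\le\epsilon$, then $T_i(S)$ is a quiet subsquare through $e_i$, and
\[
H(U_i|U_S)\le(1+\beta)\ln|T_i(S)|+4\gamma_i(S).
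\]
\item[(b)] If $S_0\subseteq S$, and $\gamma_i(S_0)$, $\gamma_i(S)$ and $I(U_i;Z|U_{S_0})$ are at most $\epsilon$, then $T_i(S)$ is a normal subloop of $T_i(S_0)$.
\item[(c)] Let $S=S_1\cup S_2\cup S_3$. Suppose $\gamma_i(S_1)$, $\gamma_i(S_2)$, $\gamma_i(S_3)$, $\gamma_i(S)$ and $\iota_i(S_1,S_2,S_3)$ are at most $\epsilon$. Then every atom at $e_i$ that lies in $T_i(S_1)\cap T_i(S_2)\cap T_i(S_3)$ also lies in $T_i(S)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loop}
Let $L$ be a subsquare through $e$ that contains no prime subsquare. There are atoms $Q_j\subseteq L$ at $e$ and weights $c_j\ge0$, with $\sum_jc_j=\ln|L|$, such that every normal subloop $N$ of $L$ satisfies $\ln|N|\le\sum_jc_j\one[Q_j\subseteq N]$.
\end{lemma}

Both lemmas are proved in Sec.~\ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:ineq}}

Fix $\beta>0$, and take $\epsilon$ from Lemma~\ref{lem:local}. Constants may now depend on $\beta$ and $\theta$. Put $\ell=\ln(1/\delta)$, $h=\ell^{-2}$ and $\tau=\ln(1/\theta)$.

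Starting from a set $S_0$, let $S(s)$ be obtained by adding each coordinate independently with probability $1-e^{-s}$. The union of independent samples of $S(s)$ and $S(s')$ has the law of $S(s+s')$. Every set function $F$ satisfies
\begin{equation}\label{eq:area}
\frac{d}{ds}\EE F(S(s))=\sum_i\EE\big[F(S(s)\cup\{i\})-F(S(s))\big].
\end{equation}
Apply this to $2H(Z_S)-H(U_S)-H(V_S)$, to $I(U_S;Z)$ and to $I(U^1_S;\Lambda)$. Using $I(U;Z)=H(Z)-H(V)\le\Gamma$ and \eqref{eq:copy}, we see that each of the nonnegative functions
\begin{equation}\label{eq:errors}
\sum_i\EE\gamma_i(S(s)),\qquad\sum_i\EE I(U_i;Z|U_{S(s)}),\qquad\sum_i\EE\iota_i(S_1,S_2,S(s))
\end{equation}
has integral at most $2\delta n$ over $s\ge0$. In the last one, $S_1$ and $S_2$ are arbitrary fixed sets. Applying \eqref{eq:area} to $H(U_S)$ gives
\begin{equation}\label{eq:tail}
\int_\tau^\infty\sum_i\EE H(U_i|U_{S(s)})\,ds=\EE H(U|U_{S(\tau)})\le\delta n .
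\end{equation}

\emph{Choice of $S_0$.} Run the process from the empty set for a time uniform on $[0,h]$. By \eqref{eq:errors} and Markov's inequality, some outcome $S_0$ satisfies
\[
|S_0|\le3hn,\qquad\sum_i\big[\gamma_i(S_0)+I(U_i;Z|U_{S_0})\big]\le12\,\delta n/h .
\]
From now on the process starts from this $S_0$. Call $i$ \emph{good} if $\nu_i$, $\gamma_i(S_0)$ and $I(U_i;Z|U_{S_0})$ are all at most $\epsilon$. All but $C\delta n/h$ coordinates are good.

\emph{Entropy in terms of atoms.} For each good $i$, apply Lemma~\ref{lem:loop} to $T_i(S_0)$. This gives atoms $Q_{ij}$ and weights $c_{ij}$ with $\sum_jc_{ij}\le\ln m$. By Lemma~\ref{lem:local}(a),(b), every $S\supseteq S_0$ satisfies
\[
H(U_i|U_S)\le(1+\beta)\sum_jc_{ij}\one[Q_{ij}\subseteq T_i(S)]+C\gamma_i(S).
\]
The last term also covers the case $\gamma_i(S)>\epsilon$. Let $p_{ij}(s)=\PP(Q_{ij}\subseteq T_i(S(s)))$. Integrating by \eqref{eq:area}, and using \eqref{eq:errors} and \eqref{eq:tail}, we obtain
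\begin{equation}\label{eq:HU}
H(U)\le(1+\beta)\int_0^\tau\sum_{i,j}c_{ij}\,p_{ij}(s)\,ds+Cn(h+\delta/h).
\end{equation}

\emph{Supermultiplicativity.} Fix $a>0$, and let $s_1,s_2,\dots$ be independent and uniform on $[a,a+h]$. Put $P_{ij}(k)=\EE\,p_{ij}(s_1+\dots+s_k)$. Apply Lemma~\ref{lem:local}(c) to independent samples $S_1,S_2,S_3$ of the process at times $s_1+\dots+s_k$, $s_{k+1}$ and $s_{k+2}$. This gives
\[
P_{ij}(k+2)\ge P_{ij}(k)\,P_{ij}(1)^2-b_i(k),
\]
where $b_i(k)$ is the probability that one of the five quantities in that part exceeds $\epsilon$. Each time involved has density at most $1/h$. So \eqref{eq:errors} and Markov's inequality give $\sum_ib_i(k)\le C\delta n/h$. By induction, for odd $k$,
\[
P_{ij}(1)^k\le P_{ij}(k)+\sum_{r<k}b_i(r).
\]
Let $k$ be the least odd integer with $ka\ge\tau$. Then \eqref{eq:free} and \eqref{eq:tail} give $\sum_i\max_jP_{ij}(k)\le q^2\delta n/h$. Hence $\sum_{i,j}c_{ij}P_{ij}(1)^k\le(Ck\delta/h)\,n\ln m$. The weights sum to at most $n\ln m$, so H\"older's inequality yields
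\begin{equation}\label{eq:holder}
\frac1h\int_a^{a+h}\sum_{i,j}c_{ij}\,p_{ij}(s)\,ds\le(Ck\delta/h)^{1/k}\,n\ln m .
\end{equation}

\emph{Summation.} Take $a=h,2h,\dots$, up to $\tau$. Then $k\le\tau/a+2\le\tau\ell^2+2$. So $Ck\delta/h\le e^{-\ell'}$ for a number $\ell'=\ell-O(\ln\ell)$ that does not depend on $a$. The factor $(Ck\delta/h)^{1/k}$ is thus at most $\exp(-\ell'a/(\tau+2a))$, which decreases in $a$. Summing \eqref{eq:holder}, and using $p_{ij}\le1$ on $[0,h]$, bounds the integral in \eqref{eq:HU} by
\[
n\ln m\left(h+\int_0^\tau e^{-\ell's/(\tau+2s)}\,ds\right)=(1+o(1))\,\frac{\tau}{\ell}\,n\ln m .
\]
The last step substitutes $x=\ell's/\tau$ and uses dominated convergence. Since $h+\delta/h=o(1/\ell)$ and $\beta$ is arbitrary, the theorem follows.\qed

\section{An Outer Bound without Covariance}
\label{sec:general}

Without (C1), each letter $x_1$ has its own table $f_{x_1}$, which records the equalities among the states $\rho^{(1)}_{x_1uv}$. Let $\chi_1$ be the Holevo capacity of the channel $(x_1,u,v)\mapsto\rho^{(1)}_{x_1uv}$.

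\begin{theorem}\label{thm:general}
Consider a $3$to$1$-CQIC that satisfies (C3), and that satisfies (C2) for each $x_1$ with $\rho^{(1)}_{x_1uv}$ in place of $\sigma_{uv}$. Suppose no $f_{x_1}$ has a prime subsquare. Then every achievable triple $(R_1,R,R)$ with $R>0$ has $R_1+R<\chi_1$. For small $R$ it has $R_1+R\le\chi_1-e^{-C/R}$.
\end{theorem}

\begin{proof}
Condition (C2) survives a decrease of $\eta$, so one $\eta$ serves all $x_1$. Let $M_1$ be the message of user $1$, and put $\Delta=\chi_1-R_1-R$. Fano's inequality and $I(M_1UV;Y_1^n)\le n\chi_1$ give $I(UV;Y_1^n|M_1)\le n(R+\Delta)+o(n)$. Fix a codeword $x_1^n$ for which this bound holds. Let $B^n$ be the corresponding output, and let $Z_i=f_{x_{1i}}(U_i,V_i)$.

The proof of Prop.~\ref{prop:red}, from \eqref{eq:sim} on, does not use (C1). It gives $\Delta\ge0$ and the stated bound on $I(UV;B^{[k]})$. So \eqref{eq:classical} holds with $\nu=0$ for all small $\epsilon>\Delta$.

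Now place the tables $f_{x_1}$ along the diagonal of one large table, with disjoint sets of quiet symbols. Give every other cell its own non-quiet symbol. This table is injective in each argument and has no quiet prime subsquare. Thm.~\ref{thm:ineq} gives $R\le C/\ln(1/\epsilon)$ for all small $\epsilon>\Delta$, and both claims follow.
\end{proof}

Our results do not determine the whole capacity region. They also leave open the slope of $\Delta$ in case (c), and the constant in case (b) for direct links other than erasure channels.

\section{Proof of Lemmas}
\label{sec:lemmas}

\subsection{Single-Letter Estimates}

To apply \emph{noise $t$} to a letter means to replace it, with probability $t$, by a uniformly random letter of its alphabet.

\begin{lemma}\label{lem:letter}
Let $n=1$ and fix $\lambda\ge1$. Let $\tU,\tV$ be $U,V$ after noise $t$, and let $\tZ$ be $Z$ after noise $\lambda t$. Put $J=I(U;\tU)+I(V;\tV)$.
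\begin{enumerate}
\item[(a)] $\Gamma=0$ only if $U$ and $V$ are uniform on the rows and columns of a subsquare.
\item[(b)] There is $\epsilon_1>0$ such that $I(Z;\tZ)\ge\frac34J$ whenever $t$, $H(U)$ and $H(V)$ are at most $2\epsilon_1$. Moreover, $\Gamma\ge\frac12H(U)$ whenever $H(V)\le\epsilon_1$.
\item[(c)] The least error probability in guessing $U$ from $\tU$ is at most $\kappa(t)I(U;\tU)$, where $\kappa(t)\to0$ as $t\to0$, uniformly in the law of $U$.
\item[(d)] If all quiet subsquares have order $1$, there is $c\in(0,\frac12]$ such that $I(Z;\tZ)+\nu\ge\frac{1+c}2J$ for all small $t$ and all laws of $U$ and $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Gamma=I(U;Z)+I(V;Z)$. If this vanishes, then $\PP(Z=f(u,v))=\PP(V=v)=\PP(U=u)$ for all $u,v$ in the supports. So all three variables are uniform on sets of the same size.

For the other parts, let $X$ be a letter with $\PP(X\ne x_0)=a$, and let $\tilde X$ be $X$ after noise $t$, where $0<a+t\le1$. We claim that
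\begin{equation}\label{eq:sparse}
\Big|I(X;\tilde X)-a\ln\frac1{a+t}\Big|\le Ca .
\end{equation}
For the upper bound, $I(X;\tilde X)$ is at most the mean divergence of the conditional law of $\tilde X$ from the law of $x_0$ after noise $a+t$. This divergence is at most $Ca$ when $X=x_0$, and at most $\ln\frac1{a+t}+C$ otherwise. For the lower bound, let $x\ne x_0$. The event $\tilde X=x$ has probability at most $a+t$, and at least $1-t$ given $X=x$. So the divergence of the law of $\tilde X$ given $X=x$ from its marginal is at least $(1-t)\ln\frac1{a+t}-\ln2\ge\ln\frac1{a+t}-2$.

(b) Let $a\le H(U)$ and $b\le H(V)$ be the probabilities that $U$ and $V$ differ from their most likely values $u_0$ and $v_0$. We may assume $a+b>0$. By injectivity, $\PP(Z\ne f(u_0,v_0))$ lies between $a+b-2ab$ and $a+b$. Put $x=\ln\frac1{a+b+t}$. We have $a\ln\frac{a+b+t}{a+t}\le b$, and symmetrically, so \eqref{eq:sparse} gives
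\[
I(Z;\tZ)\ge(a+b-2ab)(x-C),\qquad J\le(a+b)(x+C).
\]
The ratio of these bounds tends to $1$ as $a,b,t\to0$. This proves the first claim.

Now let $H(V)\le\epsilon_1$. If $H(U)\ge2H(V)$, then $\Gamma\ge H(U)-H(V)\ge\frac12H(U)$. Otherwise the first claim applies with $t=0$, and gives $\Gamma\ge\frac12(H(U)+H(V))$.

(c) With $a$ as above, the error probability is at most $\min(a,t)$. If $a\le\sqrt t$, then \eqref{eq:sparse} gives $I(U;\tU)\ge a(\ln\frac1{2\sqrt t}-C)$. If $a>\sqrt t$ and $t$ is small, then $I(U;\tU)\ge a/2\ge\sqrt t/2$. The latter bound follows from \eqref{eq:sparse} when $a$ is below a small constant, and from $H(U)\ge a$ and uniform continuity otherwise.

(d) When $H(U),H(V)\le2\epsilon_1$, use (b). On the compact set of laws with $\max(H(U),H(V))\ge2\epsilon_1$, part (a) shows that $\frac12\Gamma+\nu$ has a positive minimum. By uniform continuity, $I(Z;\tZ)+\nu-\frac12J$ is at least half that minimum for all small $t$. Since $J\le2\ln q$, the claim follows.
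\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

If a part fails for every $\epsilon$, there is a sequence of counterexamples along which all the quantities in its hypothesis tend to zero. We pass to subsequences freely, and show that the conclusion eventually holds. We may assume that $e_i=(u_0,v_0)$ is constant and that the law of $(U_i,V_i)$ converges.

\emph{The limiting tiling.} Suppose $\gamma_i(S)\to0$. The tuple $(U_i,V_i,\pi_S,\pi'_S,\zeta_S)$ takes values in a fixed compact set, so we may assume that it converges in law. Denote the limiting conditional laws by $\pi,\pi',\zeta$. In the limit, $(U_i,\pi)$ is independent of $(V_i,\pi')$, the letter $U_i$ has law $\pi$ given $\pi$, and $V_i$ has law $\pi'$ given $\pi'$.

For independent letters with laws $\pi,\pi'$, write $f(\pi,\pi')$ for the law of their symbol and $\Gamma(\pi,\pi')$ for their value of $\Gamma$. Then
\begin{equation}\label{eq:split}
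\gamma_i(S)=\EE\,\Gamma(\pi_S,\pi'_S)+2\,\EE\,D\big(f(\pi_S,\pi'_S)\,\|\,\zeta_S\big).
\end{equation}
By Lemma~\ref{lem:letter}(a) and Pinsker's inequality, $\pi,\pi',\zeta$ are almost surely uniform on the rows, columns and symbols of a subsquare.

Call the supports that $\pi$ has with positive probability \emph{row classes}, and define \emph{column classes} likewise. By independence, every row class and every column class form a subsquare, which we call an \emph{$S$-tile}. So all classes have the same size $r$. Two row classes that share a row form tiles with the same symbols against any column class, so they coincide by injectivity. Thus the classes partition the letters of positive limiting probability, and letters in one class have equal limiting probability. We conclude:
\begin{itemize}
\item[($*$)] Up to errors that vanish in probability, $\pi_S$, $\pi'_S$ and $\zeta_S$ are uniform on the rows, columns and symbols of the $S$-tile that contains $(U_i,V_i)$.
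\end{itemize}
If $u,u'$ lie in the class of $u_0$, then $\EE[\pi_S(u)\pi_S(u')]$ tends to $\lim\PP(U_i=u_0)/r\ge q^{-2}$. If only one of them does, it tends to $0$. The same holds for columns. So $T_i(S)$ is eventually the $S$-tile through $e_i$.

\emph{Part (a).} Each cell of this tile has limiting probability at least $q^{-2}$, and $\nu_i\to0$. So the tile is quiet. Also $H(U_i|U_S)\to\ln r$, which suffices if $r\ge2$. If $r=1$, then eventually $H(\pi'_S)\le\epsilon_1$ with probability at least $\frac12$. In that case \eqref{eq:split}, Lemma~\ref{lem:letter}(b) and independence give $\gamma_i(S)\ge\frac14H(U_i|U_S)$.

\emph{Part (b).} Take two conditionally independent copies of $U$ given $U_S$. They have the same $\pi_{S_0}$. At coordinate $i$, they take every pair of values in an $S$-class with positive limiting probability. So by ($*$), each $S$-class of rows lies in an $S_0$-class. The same holds for columns. Hence $T_i(S_0)$ is a union of $S$-tiles.

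Next let $U^*$ be a conditionally independent copy of $U$ given $(Z,U_{S_0})$, and define $V^*$ by $f(U^*,V^*)=Z$. Then $(U^*,V^*)$ has the law of $(U,V)$, and the two pairs have the same $\zeta_S$. Since $I(U_i;Z|U_{S_0})\to0$, the law of $U^*_i$ given $(U,V)$ approaches the uniform law on the $S_0$-class of $U_i$. So for each cell $(u,v)$ of $T_i(S_0)$, the event $(U_i,V_i,U_i^*)=(u,v,u_0)$ has positive limiting probability.

By ($*$), the $S$-tile through $(u,v)$ therefore has symbol set $f(u_0,\cB)$ for some column class $\cB$. These sets are disjoint, so the symbol sets of the $S$-tiles partition the symbols of $T_i(S_0)$. Under the loop identification, the row classes and the column classes both become this partition. The product or quotient of two classes is a class. So the partition is a congruence, and $T_i(S)$ is the class of the identity.

\emph{Part (c).} Let $Q$ be the atom, which we may take to be constant. It is quiet by (a). A nontrivial finite group has a subgroup of prime order, so the loop $Q$ is not a group. Choose $a,b,c$ in it with $(ab)c\ne a(bc)$. Define rows and columns of $Q$ by
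\[
(u_1,u_2,v_1,v_2)=(b,\,ab,\,1,\,c),\qquad
(u_1^*,u_2^*,v_1^*,v_2^*)=(1,\,a,\,b,\,bc).
\]
The two resulting $2\times2$ arrays agree in positions $(1,1)$, $(1,2)$ and $(2,1)$, and differ in position $(2,2)$.

Let $(U^{*1},U^{*2},V^{*1},V^{*2})$ be a conditionally independent copy of $(U^1,U^2,V^1,V^2)$ given $(\Lambda,U^1_{S_3})$. We claim that $Z^{22}$ and $f(U^{*2},V^{*2})$ agree on $S$. On $S_1$ both equal $Z^{12}$. On $S_2$ both equal $Z^{21}$. On $S_3$ the two quadruples coincide, by injectivity. So the pairs $(U^2,V^2)$ and $(U^{*2},V^{*2})$, each of which has the law of $(U,V)$, have the same $\zeta_S$.

Since $Q\subseteq T_i(S_1)\cap T_i(S_2)$, the first quadruple equals $(u_1,u_2,v_1,v_2)$ at coordinate $i$ with limiting probability at least $q^{-4}$. Since $\iota_i\to0$, the law of $U^{*1}_i$ given the first quadruple approaches the uniform law on the $S_3$-class of $U^1_i$. When $U^1_i=u_1$, that class contains $u_1^*$. So with probability at least $q^{-5}-o(1)$, the first quadruple has the stated value and $U^{*1}_i=u_1^*$. On this event, injectivity forces the second quadruple to equal $(u_1^*,u_2^*,v_1^*,v_2^*)$ at coordinate $i$.

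By ($*$), the $S$-tiles through $(u_2,v_2)$ and $(u_2^*,v_2^*)$ have the same symbols. So the tile through $(u_2,v_2)$ shares two symbols with $Q$, and the class of $v_2$ contains two columns of $Q$. The tile through $(u_0,v_2)$ meets $Q$ in a subsquare, so the class of $u_0$ contains two rows of $Q$. Thus $T_i(S)\cap Q$ is a subsquare through $e_i$ of order at least $2$. By minimality, it equals $Q$.\qed

\subsection{Proof of Lemma \ref{lem:loop}}

A congruence of a loop is determined by its normal subloop, and all its classes have the same size. In this proof, ``normal'' means normal in $L$.

Put $N_0=L$. While $N_{j-1}\ne\{1\}$, choose a minimal nontrivial normal subloop $M_j\subseteq N_{j-1}$. Consider all normal $N\subseteq N_{j-1}$ with $N\cap M_j=\{1\}$. Their congruences generate an equivalence relation, which is again a congruence. Let $N_j\subseteq N_{j-1}$ be its normal subloop.

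We claim that $M_j\not\subseteq N_j$. Define the associator $[a,b,c]$ by $(ab)c=(a(bc))[a,b,c]$. It respects every congruence, and it equals $1$ if any argument is $1$. In particular it lies in $M_j$ when $a\in M_j$. Fix $a,b\in M_j$. If $c$ and $c'$ are congruent modulo one of the subloops $N$ above, then $[a,b,c]$ and $[a,b,c']$ are congruent modulo both $N$ and $M_j$. Hence they are equal. It follows that $[a,b,c]=[a,b,1]=1$ for all $c\in N_j$. If $M_j\subseteq N_j$, then $M_j$ is associative, so it is a nontrivial group and contains a prime subsquare. This contradiction proves the claim.

The chain therefore descends strictly to $\{1\}$. Let $Q_j$ be an atom in $M_j$, and let $c_j=\ln(|N_{j-1}|/|N_j|)$. Take any normal $N$. The ratio $|N\cap N_{j-1}|/|N\cap N_j|$ counts the classes modulo $N_j$ that meet $N\cap N_{j-1}$, so it is at most $e^{c_j}$. If $Q_j\not\subseteq N$, then $N\cap M_j=\{1\}$ by minimality. In that case $N\cap N_{j-1}\subseteq N_j$, and the ratio is $1$. Multiplying over $j$ proves the lemma.\qed

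\section{Proof of Propositions}

\subsection{Proof of Proposition \ref{prop:ach}}
\label{pf:ach}

Treat $n$ channel uses as one. Draw three independent random codebooks, using the uniform law for Tx $1$ and the laws of $U$ and $V$ for Txs $2$ and $3$. Averaged over the last two codebooks, Rx $1$ sees a memoryless channel. By (C1), its Holevo information is $nH(\omega)-H(B^n)$. Apply the Holevo--Schumacher--Westmoreland theorem at each Rx and add the three error probabilities. This shows that $(H(\omega)-\frac1nH(B^n),R,R)$ is achievable.\qed

\subsection{Proof of Proposition \ref{prop:red}}
\label{pf:red}

Take codes that achieve $(R_1,R_2,R_3)$, and let $U,V$ be the codewords sent by Txs $2,3$. Fano's inequality gives $H(U)=nR_2+o(n)$ and $H(U|Y_2^n)=o(n)$, and likewise for $V$.

Given the message of user $1$, the state of $Y_1^n$ is unitarily equivalent to that of $B^n$. Averaging the state of $Y_1^n$ over the group $\cX_1^n$ yields $\omega^{\otimes n}$ and cannot lower its entropy. Also $H(B^n|UV)\ge ns_0+c\nu$. Hence
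\begin{equation}\label{eq:R1}
nR_1-o(n)\le nH(\omega)-H(B^n)\le n\chi-I(UV;B^n)-c\nu .
\end{equation}

Let $S$ omit each coordinate independently with probability $\eta$. By (C2), $Y_2^n$ can be prepared from $(V,S,B_S)$. Therefore
\begin{equation}\label{eq:sim}
I(UV;B^n)\ge I(UV;B_S|S)\ge I(U;B_S|V,S)\ge I(U;Y_2^n)=nR_2-o(n).
\end{equation}
Together with the same bound for user $3$, this proves \eqref{eq:outer}.

Now let $R_2=R_3=R$ and $R_1=\chi-R-\Delta$, where $\Delta=\Delta(R)$. Then \eqref{eq:R1} reads $I(UV;B^n)+c\nu\le n(R+\Delta)+o(n)$. With \eqref{eq:sim}, this gives the bound on $\nu$, and also
\[
I(UV;B_{S^c}|B_S,S)\le n\Delta+o(n).
\]
Put $g_i=I(UV;B_i|B_{[n]\setminus\{i\}})$. All copies of all the systems $B_j$ are independent given $(U,V)$. So by strong subadditivity, the information that one of them adds can only decrease when we condition on more of the others.

By the chain rule, the last display is then at least $\eta\sum_ig_i$ on its left side. For the same reason, each further copy of $B_i$ adds at most $g_i$. Thus
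\[
I(UV;B^{[k]})\le I(UV;B^n)+(k-1)\sum_ig_i\le nR+\frac k\eta\,n\Delta+o(n).
\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:lin}}
\label{pf:lin}

We split the information in each codeword into the part that survives a little classical noise and the remainder. Let $\tU,\tV$ be $U,V$ after independent noise $t>0$ on every letter, and let $\tZ$ be $Z$ after noise $\lambda t$. Put $J=I(U;\tU)+I(V;\tV)$.

\emph{Two ways to produce $\tZ$.} Let $\mathsf F$ be the stochastic matrix of $f$. Let $\mathsf N$ be that of the noise on a pair $(u,v)$, and $\mathsf N'$ that of the noise on a symbol. The entries of $\mathsf N^{-1}\mathsf F$ are at least $-C_0t$ for a constant $C_0\ge1$. With $\lambda=C_0|\cZ|$ and small $t$, the matrix $\mathsf N^{-1}\mathsf F\mathsf N'$ is therefore stochastic. So $\tZ_i$ can be generated from $(\tU_i,\tV_i)$, and we generate it in this way.

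A letter with the same conditional law can also be generated from $k_1=k_1(t)$ copies of $B_i$. Indeed, many copies identify $Z_i$ with a confusion matrix $\mathsf P$ close to the identity. The entries of $\mathsf N'$ are positive, so $\mathsf P^{-1}\mathsf N'$ is then stochastic. Data processing and strong subadditivity now give, for any $k_2$,
\begin{equation}\label{eq:two}
I(UV;B^{[k_1+k_2]})\ge I(UV;\tZ)+I(UV;B^{[k_2]}|\tU\tV).
\end{equation}

\emph{The first term.} We use the chain rule as for noisy interference in \cite{CJ}. The past $\tZ^{i-1}$ is generated from $(\tU^{i-1},\tV^{i-1})$, and given this pair, $U_i$ and $V_i$ are independent. So Lemma~\ref{lem:letter}(d) gives
\begin{equation}\label{eq:first}
I(UV;\tZ)\ge\sum_iI(Z_i;\tZ_i|\tU^{i-1}\tV^{i-1})\ge\frac{1+c}2\,J-\nu ,
\end{equation}
where $c\le\frac12$ does not depend on $t$.

\emph{The second term.} Let $\hat U_i$ be the most likely value of $U_i$ given $\tU$, and define $\hat V_i$ likewise. Let $w=\sum_i[\PP(U_i\ne\hat U_i)+\PP(V_i\ne\hat V_i)]$. Applying Lemma~\ref{lem:letter}(c) conditionally on $\tU^{i-1}$, and on $\tV^{i-1}$, gives $w\le\kappa(t)J$.

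Put $\bar U_i=\hat U_i$ if the support of $\rho^{(2)}_{U_i}$ lies in that of $\rho^{(2)}_{\hat U_i}$, and put $\bar U_i=U_i$ otherwise. Define $\bar V_i$ likewise. The relative entropy $D(\rho^{(2)}_{U_i}\|\rho^{(2)}_{\bar U_i})$ is bounded by a constant, and it vanishes unless $U_i\ne\hat U_i$. So $I(U;Y_2^n|\tU\bar U)\le Cw$, and
\begin{equation}\label{eq:bar}
H(U|\tU)\le H(U|Y_2^n)+H(\bar U|\tU)+Cw .
\end{equation}
The same holds for $V$.

Test each of the $k_2$ copies of $B_i$ with the projector onto the support of $\sigma_{\hat U_i\hat V_i}$. Let $G$ be the set of coordinates at which some test fails. Let $O$ be the set of coordinates at which both estimates are wrong. These sets have three properties.
\begin{itemize}
\item Both contain only coordinates with a wrong estimate. So $\EE|G\cup O|\le w$ and $H(G|UV\tU\tV)\le w\ln2$.
\item Given $(\tU,\tV)$, the two estimates at $i$ err independently, say with probabilities $a_i$ and $b_i$. The binary entropy of $a_ib_i$ is at most $2\sqrt{a_ib_i}\le a_i+b_i$. So $H(O|\tU\tV)\le w$.
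\item Suppose $i\notin O$ and $\bar U_i\ne\hat U_i$. Then $V_i=\hat V_i$. By (C2), the support of $\sigma_{U_iV_i}$ does not lie in that of $\sigma_{\hat U_iV_i}$. So for a large fixed $k_2$, we have $i\in G$ with conditional probability at least $\frac34$. The same holds if $i\notin O$ and $\bar V_i\ne\hat V_i$.
\end{itemize}
The tests are independent given $(U,V,\tU,\tV)$. So we can couple them with a random set $S$, independent of these four words and containing each coordinate independently with probability $\frac34$, such that
\[
(\bar U_i,\bar V_i)=(\hat U_i,\hat V_i)\quad\text{for all }i\in S\setminus(G\cup O).
\]
Given $(S,\tU,\tV)$, the pair $(\bar U_S,\bar V_S)$ is then determined by $G$, $O$ and the true letters on $G\cup O$. By Shearer's inequality,
\[
\tfrac34\big[H(\bar U|\tU)+H(\bar V|\tV)\big]\le H(\bar U_S\bar V_S|S\tU\tV)\le H(G|\tU\tV)+Cw\le I(UV;B^{[k_2]}|\tU\tV)+Cw .
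\]
The constants here do not depend on $t$.

Finally, combine this with \eqref{eq:two}, \eqref{eq:first} and \eqref{eq:bar}. Since $J+H(U|\tU)+H(V|\tV)=H(U)+H(V)$ and $\frac{1+c}2\le\frac34$, we obtain
\[
I(UV;B^{[k_1+k_2]})+\nu\ge\Big(\frac{1+c}2-C\kappa(t)\Big)\big(H(U)+H(V)\big)-H(U|Y_2^n)-H(V|Y_3^n).
\]
Choosing $t$ so that $C\kappa(t)\le c/4$ completes the proof.\qed

\end{document}
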